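# Wavelet Tracking on Streams with Update Time Polynomial in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wavelet summary of a fast stream is useful only if it is cheap to keep current. For a turnstile stream over $[N]^d$, the Group-Count Sketch spends time exponential in $d$ on each update, and substituting later heavy-hitter algorithms does not change this. We remove the exponential dependence. Let $n=d\log N$, suppose that the $B$ largest Haar coefficients hold at least an $\eta$ fraction of the energy, and let $K=\Theta(B/(\varepsilon^2\eta))$. We give two linear synopses that return, with probability $1-1/\mathrm{poly}(Kn)$, a $B$-term representation capturing a $1-\varepsilon$ fraction of the optimal energy. Fix any $\gamma>0$. The first uses $O(Kn)$ words, $O(n)$ time per update, and $K^{1+\gamma}\min\{K,\log^dN\}\,\mathrm{poly}(n)$ time per query. The second uses $K\,\mathrm{poly}(n)$ words, $\mathrm{poly}(n)$ time per update, and $K^{1+\gamma}\mathrm{poly}(n)$ time per query, with polynomials of degree $O(1/\gamma)$. Running times count arithmetic in binary fields at unit cost.

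## 1 Introduction

Monitoring systems receive records with many attributes, at rates that rule out storing the joint distribution of those attributes. A network operator, for example, may want to follow traffic by source, destination, port and packet length at once. A short list of the largest Haar wavelet coefficients is a standard summary of such a distribution. A streaming algorithm that maintains this list is judged by its space, its update time and its query time.

Cormode, Garofalakis and Sacharidis [6] made all three costs polylogarithmic in $N$ for any fixed dimension $d$. Their algorithm turns each data update into updates of wavelet coefficients and feeds these to a Group-Count Sketch (GCS). Sketches for finding large coordinates have improved greatly since then [13, 15], but the cost of the translation has remained. One data item affects $(1+\log N)^d$ coefficients of the standard decomposition. For five 16-bit attributes, this is over a million sketch operations per record.

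**Our Contributions.** We obtain the guarantee of the main theorem of [6] without enumerating the affected coefficients. The table gives asymptotic costs for the standard decomposition at constant failure probability, in the model of Section 2.1. It assumes that the best $B$ terms hold at least an $\eta$ fraction of the energy. Here $n=d\log N$, $K=\lceil25B/(\varepsilon^2\eta)\rceil$ and $\Lambda=\log(Kn)$. The constant $\gamma\in(0,1]$ and the integer $r\ge1$ are arbitrary.

| Method | Space | Update time | Query time |
|---|---|---|---|
| GCS [6, Theorem 4] | $(B/\varepsilon\eta)^3n\Lambda$ | $n\Lambda(1+\log N)^d$ | $(B/\varepsilon\eta)^3n\Lambda$ |
| [6] with ExpanderSketch [13] | $Kn$ | $n(1+\log N)^d$ | $K\,\mathrm{poly}(n)$ |
| Theorem 5(a) | $Kn$ | $n$ | $K^{1+\gamma}\min\{K,\log^dN\}\,n^5$ |
| Theorem 5(b) | $Kn^{r+1}\Lambda$ | $n^{r+1}\Lambda$ | $K^{1+1/r}n^{r+2}\Lambda$ |

Part (a) keeps the space of ExpanderSketch and makes the update time linear in the bit length of an index. Even for $d=1$, it lowers the update time from $O(\log^2N)$ to $O(\log N)$. Part (b), with $r$ a large constant, is to our knowledge the first method to combine $\mathrm{poly}(d,\log N)$ update time with space and query time that are polynomial in $d\log N$ and almost linear in $B$. Both parts also cover the non-standard decomposition.

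The faster updates have a price. Our queries are slower than those of ExpanderSketch, and part (b) uses more space. ExpanderSketch also has exponentially small failure probability in $n$, and its error is relative to the optimal residual. Theorem 6 gives an error bound of that kind for part (a), up to an additive term that decays exponentially in the number of copies kept.

## 2 Preliminaries

### 2.1 Stream Model and Count Sketches

Let $N=2^L\ge2$ and $n=dL$. The data vector $a$ is indexed by $[N]^d$, which we identify with $\{0,1\}^n$. It starts at zero, and an update $\langle x,\Delta\rangle$ adds a positive or negative amount $\Delta$ to $a[x]$. The stream is independent of the algorithm's random choices, and probabilities refer to one query. Norms without a subscript are Euclidean, and $A=\|a\|^2$ is the total energy.

A word holds a counter or $O(n)$ bits. Space is the number of words in the synopsis, including hash seeds. Word operations, arithmetic on counter values, and multiplication in $\mathrm{GF}(2^{2n})$ take unit time. Without the last assumption our running times grow by a factor of at most $O(n)$.

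**Count Sketches.** A *count sketch* of width $m$ is a random linear map $S$ that sends each unit vector $\mathbf e_p$ to $\sigma(p)\mathbf e_{h(p)}\in\mathbb R^m$. The signs $\sigma$ are four-wise independent. The hash function $h$ is independent of $\sigma$, and two distinct keys collide with probability at most $1/m$.

Our widths are powers of two, and we always use the following classical family. View $p$ as an element of $\mathrm{GF}(2^{2n})$ and draw field elements $\alpha,\alpha_0,\alpha_1,\alpha_3$ at random. Let $h(p)$ be the low $\log m$ bits of $\alpha p$. Let $\sigma(p)=(-1)^{Q(p)}$, where $Q(p)$ is the low bit of $\alpha_0+\alpha_1p+\alpha_3p^3$. This is the BCH construction of four-wise independent signs (see [2]). Over $\mathbb F_2$, the map $h$ is linear, and $Q$ has degree at most two because squaring is linear.

**Theorem 1** ([2, 5, 16]). *For fixed vectors $f$ and $f'$, the variable $\langle Sf,Sf'\rangle$ has mean $\langle f,f'\rangle$ and variance at most $2\|f\|^2\|f'\|^2/m$.*

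Indeed, the error is the sum over $p<q$ of the centered, uncorrelated terms $\sigma(p)\sigma(q)\mathbf 1[h(p)=h(q)](f_pf'_q+f_qf'_p)$. In particular, a scaled median over $O(\log(1/\delta))$ sketches of constant width gives an estimate $\hat A\in[A,2A]$ with probability at least $1-\delta/2$.

### 2.2 Haar Wavelet Basics

We describe the Haar bases by a binary tree whose nodes are the strings of length at most $n$. We write $u_{\le j}$ for the length-$j$ prefix of $u$. Each internal node $v$ is either *mixing* or *splitting*, and carries an orthonormal pair $g_{v,0},g_{v,1}\in\mathbb R^2$. The pair is $(1,1)/\sqrt2,\ (1,-1)/\sqrt2$ at a mixing node and $(1,0),(0,1)$ at a splitting node. Put
$$\psi_\emptyset=1,\qquad \psi_{vc}=\psi_v\otimes g_{v,c}.$$
The vectors at depth $i$ form an orthonormal basis of $\mathbb R^{\{0,1\}^i}$.

The *type* of a node $u$ is the set $T$ of positions $j\le|u|$ for which $u_{\le j-1}$ is mixing. Let $z$ be $u$ with the positions in $T$ set to zero, and let $\mathbb F_2^T$ be the space of bit vectors supported on $T$. Then
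$$\psi_u=2^{-|T|/2}\sum_{q\in\mathbb F_2^T}(-1)^{u\cdot q}\,\mathbf e_{z+q}.\tag{1}$$

**One-Dimensional Haar Wavelets.** Read an index from its least significant bit, and call $v$ mixing exactly when it contains no 1. A leaf $0^{\ell-1}1z'$ then gives the normalized Haar wavelet on the dyadic interval of length $2^\ell$ with high bits $z'$. The leaf $0^L$ gives the constant vector.

**Multi-Dimensional Haar Wavelets.** The *standard* basis is the tensor product of $d$ one-dimensional bases. To obtain it, list the bits in $d$ blocks of length $L$, one for each dimension. A node is mixing when it has no 1 so far in the block containing the next position.

For the *non-standard* basis, list the bits in $L$ blocks of length $d$, in increasing order of significance. A node is mixing when its completed blocks contain no 1.

Let $\tau$ be the largest number of types at any one depth. In the standard case, a type meets each started block in a nonempty initial segment, so $\tau\le\log^dN$. In the non-standard case, a type at depth $i$ is an initial segment of length $\min\{i,jd\}$ with $1\le j\le L$, so $\tau\le\log N$.

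**Groups and Their Energy.** For a node $v$, let $a_v=(\psi_v^\top\otimes I)a$ and $\mathcal E(v)=\|a_v\|^2$. At a leaf $u$, the scalar $a_u$ is the wavelet coefficient $w_u$. Orthonormality gives $\mathcal E(v)=\mathcal E(v0)+\mathcal E(v1)$. Hence $\mathcal E(v)$ is the energy of the group of coefficients below $v$, and the energies at each depth sum to $A$.

## 3 Problem Formulation and Overview of Approach

Let $H$ be the energy of the $B$ largest coefficients, so that the best $B$-term representation has squared error $A-H$. Following [6, 8], we assume the *small-$B$ property* $H\ge\eta A$. We seek a representation $\tilde a$ with at most $B$ terms and $\|a-\tilde a\|^2\le A-(1-\varepsilon)H$.

Earlier solutions are of two kinds. Gilbert et al. [7, 8] sketch the data with range-summable random variables, and their update time grows polynomially with $B/\varepsilon$. The GCS method [6] sketches the coefficients, which avoids this growth but incurs the factor $(1+\log N)^d$. Any linear sparse-recovery sketch can take the place of the GCS. ExpanderSketch [13], with a count sketch to estimate values, gives the second row of our table. The scheme of Nakos and Song [15] refines the logarithmic factors in the space bound. In either case every affected coefficient is still processed.

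**Our Approach.** We hash data indices directly and postpone all wavelet computations to query time. A query descends the tree of Section 2.2 and discards groups of low energy, as in [6] and in the algorithm of Kushilevitz and Mansour [12]. The difficulty is that one group is now spread over all the counters, so testing $K$ groups appears to take $K^2$ time. We have two ways to reduce this cost.

*Sharing a Transform Among Wavelets of One Type.* With linear hashing and quadratic signs, the sketches of all vectors of one type are multiples of columns of a single block Hadamard matrix. One fast transform therefore serves the whole type. Range summation of quadratic signs goes back to [4, 8]. The same algebra underlies the stabilizer computations of Bravyi and Gosset [3] and the stabilizer sketches of Gosset and Smolin [10].

*Narrowing the Sketch as the Energy Falls.* In high dimensions there are too many types, and we instead compose one count sketch per index bit. Composed sketches are known from work on tensors [1, 14]. We show that the width needed at depth $j$ is proportional to the energy of the depth-$j$ ancestor of the tested node. If widths follow energies, the total work at each depth is almost linear in $K$. The energies are unknown in advance, but after coarse rounding only polynomially many width sequences can occur, and we keep a sketch for each. A similar count of monotone sequences appears in succinct progress measures for parity games [11].

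## 4 Our Solution: Synopses and Algorithms

Fix an integer accuracy parameter $k\ge2$. We may assume $2048k\le2^n$, since otherwise we can store $a$ in $O(k)$ words and transform it in $O(kn)$ time at a query.

Each basic synopsis serves one depth $i$. It draws signs $\xi$ on $\{0,1\}^{n-i}$ from the family of Section 2.1, taking $\xi=1$ if $i=n$, and sketches the vector
$$b=(I\otimes\xi^\top)a\in\mathbb R^{\{0,1\}^i}.$$
For $|v|\le i$, let $b_v=(\psi_v^\top\otimes I)b=(I\otimes\xi^\top)a_v$. When $|u|=i$, the value $b_u$ is a scalar. Theorem 1 with $m=1$ gives
$$\mathbb E\|b_v\|^2=\mathcal E(v),\qquad \operatorname{Var}(b_u^2)\le2\mathcal E(u)^2.\tag{2}$$
We call an estimator $Y$ a *probe* of the depth-$i$ node $u$ if
$$\mathbb E(Y-b_u)^2\le\nu,\qquad\text{where }\nu=\frac{A}{512k}.$$
We first give two synopses that supply probes, and then use probes to find the large coefficients.

### 4.1 The Flat Synopsis

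Let $m$ be the least power of two that is at least $1024k$. The *flat synopsis* stores $y=Sb$, where $S$ is a count sketch of width $m$ independent of $\xi$.

- UPDATE$(x,\Delta)$. Split $x$ into its first $i$ bits $p$ and the remainder $p'$. Add $\sigma(p)\xi(p')\Delta$ to $y[h(p)]$.
- ESTIMATE$(u)$. Return $\langle S\psi_u,y\rangle$.

**Theorem 2.** *The flat synopsis uses $O(k)$ words and $O(1)$ time per update, and ESTIMATE$(u)$ is a probe of $u$. Any $O(k)$ nodes of depth $i$ can be estimated in total time $O(n^3k\min\{k,\tau\})$. In the same time, we can subtract from the synopsis the contribution of any given linear combination of $O(k)$ wavelets.*

*Proof.* The space and update bounds are immediate. By Theorem 1 and (2), the mean squared error is at most $2\,\mathbb E\|b\|^2/m=2A/m\le\nu$.

For the running time, fix a type $T$. After factoring out a global sign we may assume $Q(0)=0$. Then $\omega(p,q)=Q(p+q)+Q(p)+Q(q)$ is bilinear over $\mathbb F_2$. For a subspace $U\subseteq\mathbb F_2^i$, a linear functional $\lambda$, and $c\in\mathbb F_2^{\log m}$, define
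$$\Phi_U(\lambda,c)=\sum_{q\in U}(-1)^{Q(q)+\lambda(q)}\,\mathbf e_{h(q)+c}.$$
By (1), $S\psi_u$ is a known multiple of $\Phi_U(\lambda,h(z))$ with $U=\mathbb F_2^T$ and $\lambda(q)=u\cdot q+\omega(z,q)$. Expanding $Q(q_0+q)$ also gives, for any $q_0$,
$$\sum_{q\in q_0+U}(-1)^{Q(q)+\lambda(q)}\,\mathbf e_{h(q)+c}=(-1)^{Q(q_0)+\lambda(q_0)}\,\Phi_U\big(\lambda+\omega(q_0,\cdot),\,c+h(q_0)\big).\tag{3}$$

We shrink $U$ until $h$ is injective on it. Suppose $h(\kappa)=0$ for some nonzero $\kappa\in U$. Write $U=U'\oplus\{0,\kappa\}$ and put $U''=\{q\in U':\omega(q,\kappa)=0\}$. For $q\in U'$, the terms of $q$ and $q+\kappa$ fall in the same bucket. They add if $\omega(q,\kappa)=Q(\kappa)+\lambda(\kappa)$, and cancel otherwise. The solutions of this equation in $U'$ form either the empty set or a coset of $U''$. By (3), $\Phi_U(\lambda,c)$ is therefore zero or $\pm2\Phi_{U''}(\lambda',c')$, with explicit $\lambda'$, $c'$ and sign.

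The subspace $U''$ does not depend on $\lambda$ or $c$. So after at most $n$ steps we reach one subspace $U$, common to all nodes of type $T$, on which $h$ is injective. Fix a complement $V$ of $h(U)$ in $\mathbb F_2^{\log m}$. One more use of (3), with a suitable $q_0\in U$, moves $c$ into $V$. Thus every $S\psi_u$ of type $T$ is a multiple of one of the $|U|\cdot|V|=m$ vectors
$$\Phi_U(\lambda,c),\qquad \lambda\text{ a functional on }U,\quad c\in V.$$
Each step is a Gaussian elimination costing $O(n^2)$ word operations, so we identify the vector and the multiple in $O(n^3)$ time per node.

For fixed $c$, the inner products $\langle\Phi_U(\lambda,c),y\rangle$ form the Walsh–Hadamard transform of the function $q\mapsto(-1)^{Q(q)}y[h(q)+c]$ on $U$. All $m$ inner products therefore take $O(mn)$ time. The given nodes have $O(\min\{k,\tau\})$ types, and the time bound follows.

For subtraction, factor each wavelet as $\psi_u\otimes\chi$, where $|u|=i$ and $\chi$ has the form (1) on the remaining bits. Its contribution to $y$ is $\langle\chi,\xi\rangle S\psi_u$. The reduction above, with $m=1$, evaluates $\langle\chi,\xi\rangle$. For each type, we accumulate the resulting weights on the $m$ vectors $\Phi_U(\lambda,c)$ and form their weighted sum by the transposed transforms. ∎

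### 4.2 The Tapered Synopsis

Choose powers of two $2^{2n}>m_0\ge m_1\ge\dots\ge m_{i-1}\ge4n$, and set $m_i=1$. For $1\le j\le i$, let $S_j$ be a count sketch of width $m_{j-1}$ on the keys $\{0,1\}\times[m_j]$, with hash function $h_j$ and signs $\sigma_j$. These sketches and $\xi$ are mutually independent. Define
$$C_i=1,\qquad C_{j-1}=S_j(I_2\otimes C_j).$$
Thus $C_j$ compresses the bits $j+1,\dots,i$ into $m_j$ counters. The *tapered synopsis* stores only $y=C_0b$.

- UPDATE$(x,\Delta)$. Set $z\leftarrow0$ and multiply $\Delta$ by $\xi(x_{i+1}\dots x_n)$. For $j=i,\dots,1$, multiply $\Delta$ by $\sigma_j(x_j,z)$ and then set $z\leftarrow h_j(x_j,z)$. Add $\Delta$ to $y[z]$.
- ESTIMATE$(u)$. Set $y_\emptyset=y$. Along the path to $u$, pass from a node $v$ of depth $j-1$ to its child $vc$ by
$$y_{vc}=(g_{v,c}^\top\otimes I)\,S_j^\top y_v\in\mathbb R^{m_j}.$$
Return the scalar $y_u$.

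Estimates for different nodes share the vectors of their common ancestors.

**Theorem 3.** *The tapered synopsis uses $O(m_0)$ words and $O(n)$ time per update. The vectors $y_{v0}$ and $y_{v1}$ can be computed from $y_v$ in time $O(m_{|v|})$. Every node $u$ of depth $i$ satisfies*
$$\mathbb E(y_u-b_u)^2\le4\sum_{j=0}^{i-1}\frac{\mathcal E(u_{\le j})}{m_j}.$$

*Proof.* The seeds take $O(n)=O(m_0)$ words, and each entry of $y_{vc}$ combines two entries of $y_v$. This gives the resource bounds.

We first bound a fourth moment. For a count sketch $S$ of width $m$, Theorem 1 gives $\mathbb E\|Sf\|^4\le(1+2/m)\|f\|^4$. If $f$ consists of blocks $f_l$, then $\|(I\otimes S)f\|^2=\sum_l\|Sf_l\|^2$, so Minkowski's inequality extends the bound to $I\otimes S$. The map $I_2\otimes C_j$ is a product of at most $n$ independent maps of this form, each of width at least $4n$. Hence, for fixed $f$,
$$\mathbb E\|(I_2\otimes C_j)f\|^4\le\Big(1+\frac1{2n}\Big)^n\|f\|^4\le2\|f\|^4.\tag{4}$$

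Now condition on $\xi$. Write $\psi_u=g_1\otimes\dots\otimes g_i$ and $\phi_j=g_{j+1}\otimes\dots\otimes g_i$. By the rule for $y_{vc}$, the quantity $\langle C_j\phi_j,y_{u_{\le j}}\rangle$ is the same for all $j$. Therefore $y_u=\langle C_0\psi_u,C_0b\rangle$. Define
$$Z_j=\langle C_j\phi_j,\,C_jb_{u_{\le j}}\rangle,$$
so that $Z_0=y_u$ and $Z_i=b_u$.

Fix $j\ge1$, and put $f=(I_2\otimes C_j)\phi_{j-1}=g_j\otimes C_j\phi_j$ and $f'=(I_2\otimes C_j)b_{u_{\le j-1}}$. Both vectors are determined by $S_{j+1},\dots,S_i$, and
$$\langle f,f'\rangle=Z_j,\qquad\langle S_jf,S_jf'\rangle=Z_{j-1}.$$
By Theorem 1, the sequence $Z_i,Z_{i-1},\dots,Z_0$ is a martingale. Its increments satisfy
$$\mathbb E(Z_{j-1}-Z_j)^2\le\frac{2\,\mathbb E\big[\|f\|^2\|f'\|^2\big]}{m_{j-1}}\le\frac{4\|b_{u_{\le j-1}}\|^2}{m_{j-1}},$$
where the last step uses Cauchy–Schwarz, (4) and $\|\phi_{j-1}\|=1$. Martingale increments are orthogonal. Summing over $j$ and averaging over $\xi$ with (2) proves the theorem. ∎

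### 4.3 Hierarchical Search for Large Coefficients

The search needs group energies only to within a constant factor. With flat synopses it advances $s$ bits at a time, which trades query time for update time as in [6, 13]. With tapered synopses it advances one bit at a time, and the energies already measured determine which widths to use next.

**Theorem 4.** *Let $0<\delta\le1/2$ and $\Lambda=\log(kn/\delta)$. With probability at least $1-\delta$, we can report a vector $\hat w$ with at most $O(k)$ nonzero entries such that*
$$|\hat w_u-w_u|\le\min\{|w_u|,\sqrt{A/k}\}\quad\text{for every leaf }u,$$
*at either of the following worst-case costs.*

*(a) For any integer $1\le s\le n$, with $R=n+n\Lambda/s$: space $O(kR)$, update time $O(R)$, and query time $O(2^sRn^3k\min\{k,\tau\})$.*

*(b) For any integer $r\ge1$: space $O(kn^{r+1}\Lambda)$, update time $O(n^{r+1}\Lambda)$, and query time $O(k^{1+1/r}n^{r+2}\Lambda)$.*

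*Proof.* In case (b), set $s=1$. The *levels* of the search are the positive multiples of $s$ below $n$, together with $n$. For each level we keep $64t$ copies of a structure that supplies probes, where $t=\Theta(s+\Lambda)$ is odd. All copies are independent. We analyze the search first and specify the structures afterwards.

Independently, we maintain the estimate $\hat A$ of Section 2.1, and we condition on $A\le\hat A\le2A$. If $\hat A=0$, return zero. Otherwise put $\theta=\hat A/(2k)$, so that $256\nu\le\theta\le A/k$.

*The search.* Initially the root is *kept*. At each level, test every descendant of a node kept at the previous level. To test $u$, divide its probes into $t$ sets of 64, average their squares in each set, and let $M(u)$ be the median of the averages. Keep $u$ if $M(u)\ge\theta/8$. Abort if the values $M(u)$ of the nodes kept at one level sum to more than $12k\theta$. Thus at most $96k$ nodes survive any level. For a kept leaf $u$, let $\hat w_u$ be the median of $t$ of its probes. All other entries of $\hat w$ are zero.

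*Accuracy of a test.* Condition on the earlier levels, and suppose that their tests were accurate in the sense of (5) below. The nodes to be tested are then fixed, and the structures of the current level are still fresh.

Consider one set of 64 probes. By (2) and Chebyshev's inequality, the average of $b_u^2$ lies in $[\mathcal E(u)/2,\,3\mathcal E(u)/2]$ with probability at least $7/8$. By Markov's inequality, the average of $(Y-b_u)^2$ is at most $8\nu$ with probability at least $7/8$. Moreover,
$$b_u^2/2-(Y-b_u)^2\le Y^2\le2b_u^2+2(Y-b_u)^2.$$
Hoeffding's inequality now shows that, except with probability $e^{-t/8}$,
$$\mathcal E(u)/4-\theta/32\le M(u)\le3\mathcal E(u)+\theta/16.\tag{5}$$
At a leaf we have $b_u=w_u$, so each probe is within $2\sqrt\nu$ of $w_u$ with probability at least $3/4$. The median of $t$ probes is that close except with probability $e^{-t/8}$. At most $96k\,2^sn$ nodes are tested. For a suitable $t$, all these events hold with probability at least $1-\delta/2$, and we assume that they do.

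*Correctness.* By (5), every tested node with $\mathcal E(u)\ge\theta$ is kept. For a kept node, substituting $\theta\le8M(u)$ in (5) gives
$$M(u)/6\le\mathcal E(u)\le5M(u).\tag{6}$$
The kept values at a level thus sum to at most $6A\le12k\theta$, so the search does not abort. A leaf that is not kept lies at or below a rejected node. It therefore has $w_u^2<\theta\le A/k$, and its error is $|w_u|$. A kept leaf has $w_u^2\ge\theta/48$ by (6), and its squared error is at most $4\nu\le\theta/64$. In both cases the stated bound holds.

*Case (a).* Each copy is one flat synopsis, so there are $O(tn/s)=O(R)$ synopses. The nodes tested at a level form at most $2^s$ batches of size at most $96k$. Theorem 2 gives the costs.

*Case (b).* For $1\le\ell\le r$, let $W_\ell$ be the least power of two that is at least $2048\,n\,k^{\ell/r}$. A *profile* for level $i$ is an integer sequence $r=\ell_0\ge\ell_1\ge\dots\ge\ell_{i-1}\ge1$. It is determined by the number of its entries that are at least $\ell$, for each $\ell=2,\dots,r$. There are therefore at most $n^{r-1}$ profiles.

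Each copy at level $i$ contains, for every profile, a tapered synopsis with widths $m_j=W_{\ell_j}$. Altogether there are $O(n^r\Lambda)$ synopses. Each takes $O(nk)$ words and $O(n)$ update time, which gives the space and update bounds.

During a query we assign a *rank* to each kept node. The root has rank $r$. If the parent of $v$ has rank $\ell'$, the rank of $v$ is the least $\ell\in\{1,\dots,\ell'\}$ with $5M(v)\le k^{\ell/r}\theta$, or $\ell'$ if there is none. Then
$$\mathcal E(v)\le k^{\operatorname{rank}(v)/r}A/k.\tag{7}$$
This is an equality at the root. At other nodes it follows from (6) if a qualifying $\ell$ exists, and from the bound for the parent otherwise.

The ranks of the proper ancestors of a tested node $u$ form a profile, and we estimate $u$ from the synopses for that profile. The choice depends only on $\hat A$ and the earlier levels. By Theorem 3 and (7), the mean squared error is at most
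$$4n\cdot\frac{A/k}{2048n}=\nu.$$
So these estimates are probes, as the analysis above required.

It remains to bound the query time. By minimality of the rank, every kept node other than the root satisfies
$$k^{\operatorname{rank}(v)/r}\le k^{1/r}\big(1+5M(v)/\theta\big).$$
By the abort rule, the right side sums to at most $156\,k^{1+1/r}$ over the kept nodes of one depth. Summing over all depths, and including the root, gives
$$\sum_{v\text{ kept}}W_{\operatorname{rank}(v)}=O(n^2k^{1+1/r}).$$
For one synopsis, traverse the union of the paths from the root to the tested nodes assigned to its profile. Each internal node $v$ of this subtree is kept and has $m_{|v|}=W_{\operatorname{rank}(v)}$. By Theorem 3, the traversal costs $O(n^2k^{1+1/r})$. Multiplying by the $O(n^r\Lambda)$ synopses gives the query bound, which also covers grouping the nodes by profile and taking medians. ∎

### 4.4 Using the Synopses for Approximate Wavelets

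Our final representation consists of the $B$ entries of $\hat w$ that are largest in magnitude. The next theorem is our main result. Recall that $n=d\log N$, and that $\tau\le\log^dN$ for the standard decomposition and $\tau\le\log N$ for the non-standard one.

**Theorem 5.** *Let $\varepsilon,\eta\in(0,1]$, $\delta\in(0,1/2]$, $K=\lceil25B/(\varepsilon^2\eta)\rceil$ and $\Lambda=\log(Kn/\delta)$. Suppose that a turnstile stream over $[N]^d$ has a best $B$-term Haar representation of energy $H\ge\eta\|a\|^2$. With probability at least $1-\delta$, we can find a representation $\tilde a$ with at most $B$ terms such that*
$$\|\tilde a\|^2\ge(1-\varepsilon)H\qquad\text{and}\qquad\|a-\tilde a\|^2\le\|a\|^2-(1-\varepsilon)H.$$
*In the model of Section 2.1, either of the following sets of bounds can be achieved.*

*(a) For any constant $\gamma\in(0,1]$ and $\delta\ge(Kn)^{-O(1)}$: space $O(Kn)$, update time $O(n)$, and query time $O(K^{1+\gamma}\min\{K,\tau\}\,n^5)$.*

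*(b) For any integer $r\ge1$: space $O(Kn^{r+1}\Lambda)$, update time $O(n^{r+1}\Lambda)$, and query time $O(K^{1+1/r}n^{r+2}\Lambda)$.*

*Proof.* We use the usual exchange argument. Suppose $\|\hat w-w\|_\infty\le D/\sqrt B$. Let $G$ and $\hat G$ index the $B$ largest entries, in magnitude, of $w$ and $\hat w$ respectively. Let $\tilde a$ have coefficient vector $\hat w_{\hat G}$.

Put $\beta=\|w_{\hat G\setminus G}\|$ and $\beta'=\|w_{G\setminus\hat G}\|$. These two index sets have equal size, so the choice of $\hat G$ gives $\|\hat w_{G\setminus\hat G}\|\le\|\hat w_{\hat G\setminus G}\|$. Hence $\beta'\le\beta+2D$. Also $\beta^2\le\min\{H,A-H\}$, because $\hat G\setminus G$ has at most $B$ elements and avoids $G$. By Parseval's identity,
$$\|a-\tilde a\|^2\le A-H+\beta'^2-\beta^2+D^2\le A-H+4D\sqrt{\min\{H,A-H\}}+5D^2.\tag{8}$$

Apply Theorem 4 with $k=K$. Since $\sqrt{BA/K}\le\varepsilon\sqrt{\eta A}/5$, we may take $D=\varepsilon\sqrt H/5$. The last two terms of (8) then sum to at most $\varepsilon H$. Furthermore, $\|\tilde a\|\ge\|\hat w_G\|\ge\sqrt H-D$, so $\|\tilde a\|^2\ge(1-\varepsilon)H$.

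The costs in (b) are those of Theorem 4(b). For (a), use Theorem 4(a) with $s=\min\{n,\lceil\gamma\log(Kn)\rceil\}$. We may assume $K\le2^n$, so $\Lambda=O(\log(Kn))=O(n)$. Therefore $\Lambda/s=O(1)$, $R=O(n)$ and $2^s\le2(Kn)^\gamma$. ∎

For the non-standard decomposition, part (a) already has query time $K^{1+\gamma}\mathrm{poly}(n)$ in every dimension. Its $O(d\log N)$ update time compares with $O(d\,2^d\log^2N)$ for ExpanderSketch applied to the coefficients.

**Data Without the Small-$B$ Property.** Flat synopses allow recovered terms to be subtracted. We can therefore iterate on the residual, as is customary in sparse recovery [9], and obtain a guarantee for arbitrary data.

**Theorem 6.** *Let $\varepsilon\in(0,1]$ and $K=\lceil25B/\varepsilon^2\rceil$, and fix a constant $\gamma\in(0,1]$. Let $J\ge1$ be an integer and $\delta\in(0,1/2]$, with $J/\delta\le(Kn)^{O(1)}$. For every turnstile stream we can find, with probability at least $1-\delta$, a Haar representation $\tilde a$ with at most $B$ terms such that*
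$$\|a-\tilde a\|^2\le(1+\varepsilon)(A-H)+4^{-J}A.$$
*The space is $O(JKn)$, the update time is $O(Jn)$, and the query time is $O(J^2K^{1+\gamma}\min\{K,\tau\}\,n^5)$.*

*Proof.* Keep $J$ independent instances of Theorem 4(a), with $k=4K$, failure probability $\delta/J$, and $s$ as in Theorem 5. Set $\rho_0=w$. In round $j$, subtract all earlier outputs from a copy of instance $j$, so that it describes the coefficient vector $\rho_{j-1}$. Query it, and let $\rho_j$ be $\rho_{j-1}$ minus the output.

Theorem 2 performs the subtraction in at most $J$ batches. Its proof also covers the constant-width sketches used for $\hat A$. This gives the stated costs.

Instance $j$ is independent of $\rho_{j-1}$, so all rounds succeed with probability at least $1-\delta$. In that case no coordinate of the residual grows in magnitude, and $\|\rho_j\|_\infty^2\le\|\rho_{j-1}\|^2/(4K)$. Separating the $B$ largest coordinates of $w$ from the rest gives
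$$\|\rho_j\|^2\le A-H+\|\rho_{j-1}\|^2/4.$$
Thus $\|\rho_{J-1}\|^2\le\frac43(A-H)+4^{1-J}A$. With $X=A-H+4^{-J}A$, it follows that $\|\rho_J\|_\infty^2\le X/K$. Apply (8) to the sum of the $J$ outputs, with $D=\varepsilon\sqrt X/5$. The squared error is at most $A-H+\varepsilon X$. ∎

## 5 Conclusions

Tracking the top Haar coefficients of a turnstile stream does not require update time exponential in the dimension. Under the small-$B$ property, the flat synopsis processes an update in $O(d\log N)$ time. The tapered synopsis keeps updates polynomial in $d\log N$ while bringing the exponent of $K$ in the query time arbitrarily close to one. These results are analytical: we have not optimized the constants or run experiments. We leave open whether query time $K\,\mathrm{poly}(d\log N)$ is compatible with polynomial update time for the standard decomposition, and whether the error bound of Theorem 6 can be combined with the query time of Theorem 5(b).
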